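# On a Metropolis algorithm with a data-independent restricted spectral gap for latent Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider posteriors arising from a Gaussian prior and from Gaussian, logistic, Poisson or similar log-concave observations of linear functionals. The functionals come from a set with polynomial covering numbers, such as the point values of any Matérn field on a bounded domain. We supplement a Hessian-informed Crank–Nicolson proposal by a fixed number of gradient corrections, each with its equilibrium mean subtracted. Suppose that these means and the posterior mean have been computed beforehand, to a tolerance that does not depend on the data. Then, for any $\eta>0$ and a step size chosen according to $\varepsilon$, the Metropolis kernel restricted to a set of posterior mass at least $1-\varepsilon$ has spectral gap at least $c\,\varepsilon^{\eta}$. Neither $c$ nor the number of corrections depends on the dimension or on the number, position, precision and values of the observations. The result includes posteriors that become singular to their Gaussian approximation. The cost of the preliminary computation is not counted.

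## 1 Introduction

Let $\mu_0=N(0,C)$ be a Gaussian prior on a separable Hilbert space $\mathcal H$. We want to sample the posterior $\mu$ given by
$$
\frac{d\mu}{d\mu_0}(u)\propto e^{-\Phi(u)},\qquad \Phi(u)=\sum_{i=1}^n\varphi_i(u_i),\tag{1}
$$
where $u_i$ is a linear functional of $u$ and $\varphi_i$ is the negative log-likelihood of the $i$th observation. Gaussian process classification, spatial count models and linear inverse problems are of this form.

The preconditioned Crank–Nicolson (pCN) Metropolis algorithm [10] has, under conditions on $\Phi$, a spectral gap that does not depend on the discretization of $\mathcal H$ [12], [14]. The gap does depend on the data. For convex $\Phi$ the lower bound in [2] is inversely proportional to the Lipschitz constant of $\nabla\Phi$, which typically grows like $n$.

Rudolf and Sprungk [24] introduced the generalized pCN (gpCN) proposal, whose covariance is a multiple of $C_\Gamma=(C^{-1}+\Gamma)^{-1}$ with $\Gamma$ an approximate Hessian of $\Phi$. A recentred relative appears in [21]. The experiments in [24] suggested an efficiency independent of both the dimension and the informativeness of the data. The theorem there gives a positive gap after restriction to a set of large posterior mass, but no uniformity in the data.

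In [25] the same authors obtained such uniformity for Gaussian targets. For posteriors that converge to their Laplace approximation, they obtained it for the acceptance rate and the jump distance. Convergence to the Laplace approximation is known when the effective dimension grows slowly enough with $n$, see [13]. With a rough prior it can fail, because small deviations from Gaussianity accumulate over many informed directions.

Gradient information reduces this loss. For product targets, Hamiltonian Monte Carlo with a standard integrator of fixed order costs a small power of the dimension [4], [11]. Polylogarithmic costs are proved in [16] for an unadjusted method, in Wasserstein distance and under a bound on the absolute row sums of the Gram matrix of the design. Generalized linear models with Gaussian designs are treated in [8]. To our knowledge, no existing bound is uniform over all data sets for non-Gaussian likelihoods and rough priors.

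We prove such a bound. We assume that the observed functionals lie in a set with covering numbers $O(t^{-D})$, and that the higher derivatives of each $\varphi_i$ are dominated by its second derivative. Our main result, Theorem 15, can be summarized as follows. For every integer $k\ge D$ there is a $\mu$-reversible Metropolis kernel $M$ that uses $J=J(k)$ gradient evaluations and multiplications by $C_\Gamma$ per step. For every step size $h\le h_1$ and every data set there is a set $S$ with
$$
\|\mu-\mu_S\|_{\rm tv}\le h^k\qquad\text{and}\qquad \operatorname{gap}(M_S)\ge h^5 .
$$
Here $\mu_S$ and $M_S$ are the restrictions to $S$, and $h_1$ does not depend on the data. Data-independent bounds for the unrestricted chain, from a warm start, follow. The kernel contains $J+1$ tuning vectors, which have to match certain posterior expectations within $h^{k+3}$. Like $\Gamma$ in [24], they are computed once in advance, at a cost that grows with $n$.

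The proof has three ingredients. First, there is a finite composition of rotations and gradient steps whose energy error vanishes to high order in the *amplitude* of the state. Second, subtracting the mean of each gradient step preserves this property for the expected energy, and it keeps the amplitudes small for arbitrary designs. Third, we insert the observations one at a time, ordered by their variance under $C_\Gamma$, so that each contributes an error controlled by its own variance.

Section 2 fixes the setting. The algorithm is motivated and defined in Section 3 and analyzed in Section 4. Section 5 lists open questions. Appendix A collects facts on log-concave measures, and Appendix B constructs the coefficients of the proposal.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms. The $L_p$ norm of a random variable is $\|\cdot\|_p$. Gradients and Jacobians are denoted by $\nabla$, and $F_\#\rho$ is the image of a measure $\rho$ under $F$.

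### 2.1 Markov chains and restricted spectral gaps

For a $\mu$-reversible kernel $M$, let $\operatorname{gap}(M)$ be one minus its operator norm on the mean-zero functions in $L_2(\mu)$. For a set $S$ of positive measure put
$$
\mu_S=\mu(\cdot\mid S),\qquad M_S(z,B)=M(z,B\cap S)+M(z,S^c)\mathbf 1_B(z).
$$
Then $M_S$ is $\mu_S$-reversible and $\|\mu-\mu_S\|_{\rm tv}=\mu(S^c)$.

The flow between two sets is $Q(B,B')=\int_BM(z,B')\,\mu(dz)$. We call $M$ lazy if $M(z,\{z\})\ge1/2$ for all $z$. A lazy reversible kernel is a positive operator, and Cheeger's inequality [15] gives
$$
\operatorname{gap}(M)\ge\frac18\Big(\inf_{0<\mu(B)\le1/2}\frac{Q(B,B^c)}{\mu(B)}\Big)^2.\tag{2}
$$

### 2.2 Latent Gaussian models

For $g\in\mathcal H$ let $W_g(u)=\langle C^{-1/2}g,u\rangle$ be the associated measurable linear functional. Under $\mu_0$ these are centred Gaussian variables with covariance $\langle g,g'\rangle$. In (1) we take $u_i=W_{g_i}(u)$ with $g_i\neq0$.

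**Assumption 1.** There are constants $A,D\ge1$ and $L_3,L_4,\dots$ with the following properties.

1. The $g_i$ lie in a subset $\mathcal G$ of the unit ball of $\mathcal H$ which, for each $t\in(0,1]$, is covered by at most $At^{-D}$ sets of diameter at most $t$.
2. Each $\varphi_i$ is smooth, $\varphi_i''>0$, and $|\varphi_i^{(l)}|\le L_l\,\varphi_i''$ for all $l\ge3$.

A *data set* is any finite family $(g_i,\varphi_i)_{i\le n}$ with these properties.

Up to rescaling, the first condition holds for the point values of any Gaussian field on a bounded subset of $\mathbb R^d$ with $\mathbb E(u(x)-u(x'))^2\le c|x-x'|^{2\alpha}$, $\alpha\in(0,1]$. In that case $D=d/\alpha$. This covers Brownian motion and all Matérn fields.

The second condition holds for Gaussian, logistic and Poisson likelihoods with their canonical links. It is invariant under multiplication of $\varphi_i$ by a positive number, so noise levels, replications and exposures are arbitrary. It implies
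$$
e^{-L_3|t|}\le\varphi_i''(y+t)/\varphi_i''(y)\le e^{L_3|t|}.\tag{3}
$$

Let $e_1,\dots,e_r$ be an orthonormal basis of the span of the $g_i$. Put $\xi_j=W_{e_j}(u)$ and $u^\perp=u-C^{1/2}\sum_j\xi_je_j$. Under $\mu$, the component $u^\perp$ is independent of $\xi$ and has its prior law. We update $\xi$ with a lazy kernel $M$ and redraw $u^\perp$ in every step.

The restriction of this combined kernel to $\{\xi\in S\}$ acts as $M_S$ on functions of $\xi$. On their orthogonal complement it multiplies by $M(\xi,S^c)\le1/2$. Its gap is therefore at least $\min\{\operatorname{gap}(M_S),1/2\}$. Hence it suffices to prove bounds, uniformly in $r$, for
$$
\mu(d\xi)\propto\exp\Big(-\tfrac12|\xi|^2-\sum_i\varphi_i(\langle g_i,\xi\rangle)\Big)d\xi\qquad\text{on }\mathbb R^r .
$$

Given a centre $m\in\mathbb R^r$, set
$$
m_i=\langle g_i,m\rangle,\qquad w_i=\varphi_i''(m_i),\qquad \Gamma=\sum_iw_ig_ig_i^\top,\qquad C_\Gamma=(I+\Gamma)^{-1}.
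$$
We mostly use the coordinate $z=C_\Gamma^{-1/2}(\xi-m)$, and we put $a_i=C_\Gamma^{1/2}g_i$ and $\delta_i=|a_i|\le1$. Then $\mu(dz)\propto e^{-U(z)}dz$ with
$$
\nabla^2U(z)=C_\Gamma+\sum_i\varphi_i''(m_i+\langle a_i,z\rangle)\,a_ia_i^\top,\qquad \sum_iw_ia_ia_i^\top=I-C_\Gamma\preceq I.\tag{4}
$$
For real numbers $f_i$ it follows that
$$
\Big\|\sum_iw_if_ia_ia_i^\top\Big\|\le\max_i|f_i|,\qquad
\Big|\sum_iw_if_ia_i\Big|^2\le\sum_iw_if_i^2,\qquad
\Big\|\sum_iw_if_ia_ia_i^\top\Big\|_{\rm HS}^2\le\sum_iw_if_i^2.\tag{5}
$$
For the last bound, expand the square and use $2f_if_j\le f_i^2+f_j^2$ together with $\sum_jw_j\langle a_i,a_j\rangle^2\le\delta_i^2\le1$.

## 3 Metropolis with centred splitting proposals

### 3.1 Motivation from Poisson counts

The Hessian alone does not give uniformity in the data. Let $m$ be the posterior mean. We consider the gpCN proposal for the above $\Gamma$ and its recentred version
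$$
N\big(m+\sqrt{1-s^2}\,(\xi-m),\,s^2C_\Gamma\big),\qquad s\in(0,1].\tag{6}
$$

**Proposition 2.** There is a sequence of data sets with $n\to\infty$, satisfying Assumption 1 with fixed constants, such that both Metropolis kernels obey $\operatorname{gap}(M_S)=O(n^{-1/4})$. The bound is uniform in the step size and in $S$ with $\mu(S)\ge1/2$.

*Proof.* Let $\mathcal G$ consist of mutually orthogonal vectors, $\tau^2$ of length $\tau^{-1/2}$ for each $\tau\in\{1,2,4,\dots\}$. Then $A=23$ and $D=4$ are admissible. Observe the $n=\tau^2$ vectors of one block, with $\varphi_i(t)=\tau(e^t-t)$.

The $\xi_i$ are independent, with log-density $-\xi^2-\xi^3/(6\sqrt\tau)-\cdots$ up to a constant. Their densities and moments of each order are bounded uniformly in $\tau$. Expanding the density shows that $\mathbb E\xi_i^2\to1/2$ and that the third central moment is $-(1+o(1))/(8\sqrt\tau)$.

Let $\xi\sim\mu$, let $\xi'$ be drawn from (6), and put $T=\sum_i\big((\xi'-m)_i^3-(\xi-m)_i^3\big)$. Third central moments are multiplied by $(1-s^2)^{3/2}$ under (6). Thus, for large $\tau$, we have $\mathbb ET\ge c\,ns^2/\sqrt\tau$ and $\operatorname{Var}T=O(ns^2)$.

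Accepted moves are symmetric under exchange of $\xi$ and $\xi'$, whereas $T$ changes sign. Hence the acceptance rate is at most $2\mathbb P(T\le0)=O(1/(\tau s^2))$. Testing the gap with the indicator of half of $S$ gives $\operatorname{gap}(M_S)=O(1/(\tau s^2))$. Testing it with $\xi_1$ gives $\operatorname{gap}(M_S)=O(s^2)$. The smaller bound is $O(\tau^{-1/2})$.

Since $\Gamma$ is a multiple of the identity, the gpCN proposal is here $N(\sqrt{1-s^2}\,\xi,s^2I)$ for a modified $s$. The same argument applies with $T=\sum_i(\xi_i'^2-\xi_i^2)$, whose mean is at least $c\,ns^2$. ∎

The proposal (6) rotates $z$ towards an independent standard Gaussian vector $p$. We now interrupt this rotation by corrections for the non-Gaussian part of $U$.

### 3.2 Well-defined splitting proposals

For a smooth function $V$ on a Euclidean space and $x=(z,p)$, define rotations and kicks by
$$
O_\alpha(x)=(z\cos\alpha+p\sin\alpha,\;p\cos\alpha-z\sin\alpha),\qquad K_{\gamma,b}(x)=\big(z,\;p-\gamma(\nabla V(z)-b)\big).
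$$
Given nodes $\theta_j$, weights $\gamma_j$, shifts $b_j$ and a step $s$, set
$$
F_s=O_{s(1-\theta_J)}\circ K_{s\gamma_J,b_J}\circ O_{s(\theta_J-\theta_{J-1})}\circ\cdots\circ K_{s\gamma_1,b_1}\circ O_{s\theta_1}.\tag{7}
$$
This map preserves Lebesgue measure, and it is inverted by undoing its factors. The associated energy is $H(x)=\frac12|x|^2+V(z)$.

**Proposition 3.** For each integer $q\ge2$ there are $J\in\mathbb N$, $h_0\in(0,1)$ and $\bar\gamma<\infty$ with the following property. For each $h\in(0,h_0]$ there are $\theta_j\in[0,1]$ and $\gamma_j\in[-\bar\gamma,\bar\gamma]$, $j\le J$, such that with zero shifts, for every Euclidean space, every smooth $V$ and every $x$:

1. $H(F_s(x))-H(x)=O(s^q)$ as $s\to0$.
2. If $\nabla V(0)=0$ and $\nabla^2V(0)=0$, then $H(F_h(tx))-H(tx)=O(t^q)$ as $t\to0$.

The first statement is the usual order condition. The second holds at the fixed step $h$ and is the source of uniformity in the data. The proof is given in Appendix B.

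From now on, fix an integer $k\ge D$ and put
$$
q=4(k+3),\qquad \Delta=h^{k+3},\qquad R=1+4\sqrt{\log(1/\Delta)},\qquad \kappa=e^{L_3(R+1)},
$$
where $h\le h_0$. Choose a smooth function $\chi$ with $\chi(t)=t$ for $|t|\le R$ and $|\chi(t)|\le\min\{|t|,R+1\}$, whose derivatives are bounded independently of $R$. Define
$$
\Psi(z)=\sum_i\psi_i(\langle a_i,z\rangle),\qquad \psi_i''(t)=\varphi_i''(m_i+\chi(t))-w_i,\qquad\psi_i(0)=\psi_i'(0)=0.
$$
On $[-R,R]$, the function $\psi_i$ is the remainder in the second-order Taylor expansion of $\varphi_i$ at $m_i$. By (3) and Assumption 1,
$$
\psi_i''(0)=0,\qquad \kappa^{-1}w_i\le w_i+\psi_i''\le\kappa w_i,\qquad|\psi_i^{(l)}|\le c_l\,\kappa w_i\quad(l\ge2).\tag{8}
$$

**Definition 4** (Splitting Metropolis). Let $F$ be the map (7) with $V=\Psi$, $s=h$, the coefficients of Proposition 3 and shifts $b_1,\dots,b_J$. Let $\pi=\mu\otimes N(0,I)$, identified with its density. From $z$, the kernel $M$ stays put with probability $1/2$. Otherwise it proceeds as follows.

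1. Draw $p\sim N(0,I)$ and set $x=(z,p)$.
2. Set $x'=F(x)$ or $x'=F^{-1}(x)$, each with probability $1/2$.
3. Move to the first component of $x'$ with probability $\min\{1,\pi(x')/\pi(x)\}$.

**Lemma 5.** The kernel $M$ is lazy and $\mu$-reversible. If $z'$ denotes the first component of $F(x)$, then
$$
Q(B,B^c)=\frac14\int|\mathbf 1_B(z)-\mathbf 1_B(z')|\,\min\{\pi(x),\pi(F(x))\}\,dx.\tag{9}
$$

*Proof.* In equilibrium, accepted moves from $x$ to $F(x)$ have density $\frac14\min\{\pi(x),\pi(F(x))\}$. Since $F$ preserves Lebesgue measure, accepted moves from $F(x)$ to $x$ have the same density. ∎

Reversibility holds for any centre and any shifts. For efficiency we need the following condition.

**Definition 6** (Admissible tuning). Let $(Z,P)\sim\pi$, and let $Z_j$ be the position at which the $j$th kick acts when $F$ is applied to $(Z,P)$. The tuning $(m,b_1,\dots,b_J)$ is *admissible* if
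$$
|\mathbb EZ|\le\Delta\qquad\text{and}\qquad|\mathbb E\nabla\Psi(Z_j)-b_j|\le\Delta,\quad j=1,\dots,J.
$$

Admissible tunings exist. Take for $m$ the posterior mean, and choose the $b_j$ successively, noting that $Z_j$ involves only $b_1,\dots,b_{j-1}$. These expectations can be estimated in a preliminary run.

In the coordinate $\xi$, a step of $M$ needs one draw from $N(0,C_\Gamma)$, $J$ multiplications by $C_\Gamma$, and $J+O(1)$ passes through the observations.

Rotations and kicks around a Gaussian measure are the building blocks of Hilbert space and split Hamiltonian Monte Carlo [5], [26]. The additions here are the second condition of Proposition 3 and the shifts. The latter resemble the subtraction of tadpole terms in perturbative field theory.

## 4 Convergence of the splitting Metropolis

Throughout this section, $c$ denotes constants depending only on $k,A,D,(L_l)$ and on the orders of moments or derivatives under discussion. We write $X\lesssim Y$ for $X\le c\kappa^cY$. Since $\log\kappa=O(\sqrt{\log(1/h)})$, each such factor satisfies
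$$
c\kappa^c\le h^{-1/4}\tag{10}
$$
once $h$ is below a threshold independent of the data.

We first reduce the claim to an inequality for flows. Then we replace $\mu$ by a strongly log-concave measure and show that $F$ nearly preserves it.

### 4.1 From flows to spectral gaps

The next lemma is the pruning argument of expander decompositions, cf. [27].

**Lemma 7.** Let $M$ be lazy and $\mu$-reversible, let $a>0$ and $\varepsilon\le1/2$, and suppose that
$$
Q(B,B^c)\ge a\,\mu(B)\mu(B^c)-a\varepsilon/8\qquad\text{for all }B.
$$
Then there is a set $S$ with $\mu(S^c)\le\varepsilon$ and $\operatorname{gap}(M_S)\ge a^2/512$.

*Proof.* Consider the sets $B$ with $\mu(B)\le3/4$ and $Q(B,B^c)\le a\mu(B)/8$. By hypothesis, each of them has $\mu(B)\le\varepsilon$. The family contains the empty set and is closed under increasing countable unions. It therefore has an element $B_0$ that is maximal up to null sets. Put $S=B_0^c$.

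Let $B\subset S$ with $0<\mu(B)\le\mu(S)/2$. Then $\mu(B\cup B_0)\le3/4$, so maximality gives $Q(B\cup B_0,S\setminus B)>a\mu(B\cup B_0)/8$. Subtracting $Q(B_0,S\setminus B)\le a\mu(B_0)/8$ leaves $Q(B,S\setminus B)>a\mu(B)/8$. Now apply (2) to $M_S$. ∎

### 4.2 Geometry of the observations

Since $C_\Gamma^{1/2}$ is a contraction, the vectors $a_i$ satisfy the covering bound of Assumption 1.

**Lemma 8.** Every data set satisfies $\sum_iw_i\delta_i^{D+3}\le2^{D+7}A$.

*Proof.* Let $t\in\{1/2,1/4,\dots\}$. Divide the $a_i$ with $t<\delta_i\le2t$ into at most $At^{-D}$ groups of diameter at most $t$. Within a group, $\langle a_i,a_j\rangle\ge t^2/2$. By (4), $\sum_iw_i\langle a_i,a_j\rangle^2\le4t^2$, so the weights of a group sum to at most $16t^{-2}$. This scale thus contributes at most $16At^{-D-2}(2t)^{D+3}=2^{D+7}At$. Sum over $t$. ∎

**Lemma 9.** Let $v_1,\dots,v_n$ satisfy the covering bound of Assumption 1 and $|v_i|\le t\le1$. Let $p\ge2D$, and let $Y$ be a random vector with $\|\langle v,Y\rangle\|_p\le K|v|$ for all $v$. Then
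$$
\big\|\max_i|\langle v_i,Y\rangle|\big\|_p\le7AK\sqrt t.
$$

*Proof.* We use chaining. For $l\ge0$ choose a $2^{-l}t$-net of the $v_i$ with at most $A(2^{-l}t)^{-D}$ points, and let $\{0\}$ be the net of level $-1$. Link each point of level $l$ to a nearest point of level $l-1$. These links have length at most $2^{1-l}t$, and every $v_i$ is a sum of links from distinct levels. Hence the norm in question is at most
$$
\sum_{l\ge0}\big(A(2^{-l}t)^{-D}\big)^{1/p}\,2^{1-l}tK\le2AK\sum_{l\ge0}(2^{-l}t)^{1/2}\le7AK\sqrt t.\qquad∎
$$

### 4.3 Regularization of the target measure

The facts (A1)–(A5) used below are stated in Appendix A.

**Lemma 10.** Let $Z\sim\mu$ with $|\mathbb EZ|\le1$, and put $T_i=\langle a_i,Z\rangle$. Then $\mathbb P(|T_i|>1+t)\le2e^{-t^2/2}$ for $t\geq0$, and $\|T_i\|_p\le c\,\delta_i$ for every $p<\infty$.

*Proof.* We have $T_i=\langle g_i,\xi-m\rangle$ and $|\mathbb ET_i|\le\delta_i\le1$. In the coordinate $\xi$, the potential of $\mu$ has Hessian at least $I$. The tail bound therefore follows from (A2). Moreover, (A2) and Lemma 9, applied to the $g_i$, give $\mathbb E\max_i|T_i|\le c_1$ for a constant $c_1$.

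The convex set $B=\{\max_i|T_i|\le2c_1\}$ has mass at least $1/2$. On $B$ we have $\nabla^2U\succeq e^{-2L_3c_1}I$, by (3) and (4). By (A1), the variance of $T_i$ under $\mu_B$ is at most $c\delta_i^2$. So $T_i$ lies in some interval of length $c\delta_i$ with $\mu$-probability at least $1/4$. Since $T_i$ is log-concave, (A5) bounds first its standard deviation and then its centred $L_p$ norms by $c\delta_i$. ∎

Consider the measures
$$
\nu_\lambda(dz)\propto\exp\big(-\tfrac12|z|^2-\Psi(z)+\langle\lambda,z\rangle\big)dz .
$$
By (4) and (8), their potentials have Hessians between $\kappa^{-1}I$ and $\kappa I$. The mean of $\nu_\lambda$ is the gradient of the log-normalizing constant as a function of $\lambda$. That function is $\kappa^{-1}$-strongly convex by (A4). Hence exactly one of these measures has mean zero. We call it $\nu=\nu_{\lambda_*}$ and put $\pi^*=\nu\otimes N(0,I)$.

**Lemma 11.** For an admissible tuning, $\|\mu-\nu\|_{\rm tv}+W_1(\mu,\nu)\lesssim\Delta$, where $W_1$ is the Wasserstein distance.

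*Proof.* Let $\lambda_0=-\nabla U(0)$. The gradients of the potentials of $\mu$ and $\nu_{\lambda_0}$ differ by $\sum_iw_if_i(T_i)a_i$, where
$$
f_i(t)=\frac1{w_i}\int_0^t\big(\varphi_i''(m_i+y)-\varphi_i''(m_i+\chi(y))\big)dy,\qquad|f_i(t)|\le|t|e^{L_3|t|}\mathbf 1_{\{|t|>R\}}.
$$
By (A3), (5) and $R\ge1$,
$$
{\rm KL}(\mu\,\|\,\nu_{\lambda_0})\le\kappa\sum_iw_i\,\mathbb E\big[|T_i|^{D+3}e^{2L_3|T_i|}\mathbf 1_{\{|T_i|>R\}}\big].
$$
Lemma 10 gives $\mathbb P(|T_i|>R)\le2\Delta^8$. Hölder's inequality with exponents $2,4,4$ then bounds each expectation by $c\,\delta_i^{D+3}\Delta^2$. By Lemma 8, ${\rm KL}(\mu\|\nu_{\lambda_0})\lesssim\Delta^2$.

By (A3) and admissibility, the mean $e$ of $\nu_{\lambda_0}$ satisfies $|e|\lesssim\Delta$. Strong convexity gives $|\lambda_0-\lambda_*|\le\kappa|e|$, and so
$$
{\rm KL}(\nu_{\lambda_0}\|\nu)+{\rm KL}(\nu\|\nu_{\lambda_0})=\langle\lambda_0-\lambda_*,e\rangle\lesssim\Delta^2 .
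$$
The claim follows from (A3), Pinsker's inequality and the triangle inequality. ∎

### 4.4 Mean energy error

Let $F^*$ be defined like $F$, but with shifts $b_j^*$ chosen successively so that every kick has mean zero when the input has law $\pi^*$. The following estimate is the core of the paper.

**Theorem 12** (Mean energy error). Every data set satisfies ${\rm KL}(F^*_\#\pi^*\,\|\,\pi^*)\lesssim\Delta^2$.

*Proof.* Write $[Y]=Y-\mathbb EY$. Given a potential $V$, a step $s$ and a centred random input $X_0=(Z_0,P_0)$, run (7) with the centred kicks
$$
(Z,P)\mapsto\big(Z,\;P-s\gamma_j[\nabla V(Z)]\big).
$$
All intermediate states are centred. Denote the position at the $j$th kick by $Z_j$ and the output by $X_{J+1}=(Z_{J+1},P_{J+1})$. Set
$$
\mathcal E(V,s,X_0)=\mathbb EH(X_{J+1})-\mathbb EH(X_0).
$$

Let $X\sim\pi^*$. Since $F^*$ preserves Lebesgue measure, the relative entropy equals $\mathbb E\log\big(\pi^*(X)/\pi^*(F^*(X))\big)$. The linear term $\langle\lambda_*,z\rangle$ has mean zero at the input and at the output. Hence the relative entropy is $\mathcal E(\Psi,h,X)$.

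Order the observations so that $\delta_1\le\dots\le\delta_n$. Fix $i$, and for $\beta\in[0,1]$ put
$$
V_\beta(z)=\sum_{j<i}\psi_j(\langle a_j,z\rangle)+\beta\,\psi_i(\langle a_i,z\rangle).
$$
We will show that, uniformly in $\beta$,
$$
|\partial_\beta\mathcal E(V_\beta,h,X)|\lesssim w_i\min\{\delta_i^{q/2},h^q\}.\tag{11}
$$
The minimum is at most the geometric mean $\delta_i^{q/4}h^{q/2}=\delta_i^{k+3}\Delta^2$. Also $\mathcal E(0,h,X)=0$, because rotations preserve $|x|$. Integrating (11) over $\beta$, summing over $i$ and using Lemma 8 therefore proves the theorem.

The two bounds in (11) come from two families, indexed by $t\in[0,1]$, each with its own small parameter $\varrho$:

- **Family I:** input $tX$, step $s=h$, and $\varrho=\sqrt{\delta_i}$.
- **Family II:** input $X$, step $s=th$, and $\varrho=h$.

In either case, write $\mathcal E(\beta,t)$ for the energy error and put $G(t)=\partial_\beta\mathcal E(\beta,t)$. We need $|G(1)|\lesssim w_i\varrho^q$. All functions of $X$ below are smooth with polynomially bounded derivatives, so we may differentiate under expectations.

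*Step 1: the derivatives of $G$ of order less than $q$ vanish at $t=0$.* First replace $X$ by a centred random vector on a finite probability space. The centred $\mathbb R^r$-valued random vectors on that space form a Euclidean space with inner product $\mathbb E\langle\cdot,\cdot\rangle$. On it, the potential $Z\mapsto\mathbb EV_\beta(Z)$ has gradient $[\nabla V_\beta(Z)]$. Its gradient and Hessian vanish at the origin.

The centred scheme is exactly (7) for this potential with zero shifts, and $\mathcal E$ is its energy error. Proposition 3 thus gives $\partial_t^l\mathcal E(\beta,0)=0$ for $l<q$.

For a general input, induction over the stages shows that each of these derivatives is a polynomial in finitely many expectations $\mathbb Ef(X)$. Neither the polynomial nor the functions $f$ depend on the law of $X$. Finitely many expectations, including the mean, can be reproduced by a finitely supported law [22]. So the derivatives also vanish for $X\sim\pi^*$. This holds for all $\beta$, and we may differentiate in $\beta$.

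*Step 2: a formula for $G$.* Let a dot denote $\partial_\beta$. Then
$$
G=\mathbb E\psi_i(\langle a_i,Z_{J+1}\rangle)-\mathbb E\psi_i(\langle a_i,Z_0\rangle)+\mathbb E\langle[\nabla H(X_{J+1})],\dot X_{J+1}\rangle .
$$
At the $j$th kick, $\dot P$ changes by
$$
-s\gamma_j\big[\nabla^2V_\beta(Z_j)\dot Z_j+\psi_i'(\langle a_i,Z_j\rangle)\,a_i\big].
$$

Define a centred adjoint state $\Lambda$ backwards, starting from $[\nabla H(X_{J+1})]$. Pass it through each rotation by the inverse rotation. If it equals $(Y_j',Y_j)$ just after the $j$th kick, define it just before that kick as
$$
\big(Y_j'-s\gamma_j[\nabla^2V_\beta(Z_j)Y_j],\;Y_j\big).
$$
The pairing $\mathbb E\langle\Lambda,\dot X\rangle$ is zero at the input and is unchanged by rotations. Since $Y_j$ and $\dot Z_j$ are centred, the Hessian terms cancel at each kick. We obtain
$$
G=\mathbb E\psi_i(\langle a_i,Z_{J+1}\rangle)-\mathbb E\psi_i(\langle a_i,Z_0\rangle)-s\sum_{j=1}^J\gamma_j\,\mathbb E\big[\psi_i'(\langle a_i,Z_j\rangle)\langle a_i,Y_j\rangle\big].\tag{12}
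$$

*Step 3: bounds on states and adjoint states.* Call a family $Y=Y(t,X)$ of vectors in $\mathbb R^r$ *tame* if it is centred for every $t$ and, uniformly in $t$,
$$
\big\|\,\|\partial_t^l\nabla_xY\|\,\big\|_p\lesssim\varrho^l/\sqrt{\delta_i}\qquad\text{for all }l\ge0,\ p<\infty .
$$
For tame $Y$, the vector $\partial_t^lY$ is centred. Hence (A2), applied to $\pi^*$, gives $\|\langle v,\partial_t^lY\rangle\|_p\lesssim|v|\varrho^l/\sqrt{\delta_i}$. The vectors $a_1,\dots,a_i$ have length at most $\delta_i$, so Lemma 9 yields
$$
\Big\|\max_{j\le i}|\partial_t^l\langle a_j,Y\rangle|\Big\|_p\lesssim\varrho^l.\tag{13}
$$
This is where the centring and the ordering of the observations are used.

In both families the components of the input are tame. Sums of tame families are tame. So are their products with the scalar coefficients in (7), because the $l$th derivatives of these coefficients in $t$ are $O(\varrho^l)$.

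We claim that $[\nabla V_\beta(Y)]$ and $[\nabla^2V_\beta(Y)\tilde Y]$ are tame whenever $Y$ and $\tilde Y$ are. Put $y_j=\langle a_j,Y\rangle$ and $\tilde y_j=\langle a_j,\tilde Y\rangle$. The Jacobians of the two expressions are sums of terms
$$
\Big(\sum_{j\le i}w_jf_j\,a_ja_j^\top\Big)\nabla_x\hat Y,\qquad\hat Y\in\{Y,\tilde Y\}.
$$
Here $w_jf_j$ is $\psi_j''(y_j)$ or $\psi_j'''(y_j)\tilde y_j$, multiplied by $\beta$ when $j=i$. The chain rule, (8), (13) and Hölder's inequality give $\|\max_{j\le i}|\partial_t^lf_j|\|_p\lesssim\varrho^l$. The claim follows from Leibniz's rule, Hölder's inequality and the first bound in (5).

The number of stages depends only on $k$. Thus all $Z_j$ and $Y_j$ in (12) are tame.

*Step 4: conclusion.* By (8), $|\psi_i^{(l)}(y)|\lesssim w_i(1+|y|)^2$ for all $l\ge0$. Differentiating (12) $q$ times and using (13) gives $|G^{(q)}(t)|\lesssim w_i\varrho^q$ on $[0,1]$. By Step 1 and Taylor's theorem, $|G(1)|\lesssim w_i\varrho^q$. This proves (11). ∎

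### 4.5 Dependence on the shifts and on the current state

We use a standard integration by parts.

**Lemma 13.** Let $\rho\propto e^{-V}$ on $\mathbb R^N$, with $V$ smooth and $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$. Let $T_t:\mathbb R^N\to\mathbb R^N$, $t\in[0,1]$, be a smooth family of maps with bounded, invertible Jacobians. Suppose that $v_t=(\nabla T_t)^{-1}\partial_tT_t$ has bounded derivatives and satisfies $|v_t|\le K$ and $\|\nabla v_t\|_{\rm HS}\le K$. Then
$$
\|(T_0)_\#\rho-(T_1)_\#\rho\|_{\rm tv}\le K\sqrt\kappa .
$$

*Proof.* For a smooth, compactly supported $f$ with $|f|\le1$,
$$
\frac d{dt}\int f\circ T_t\,d\rho=\int\langle\nabla(f\circ T_t),v_t\rangle\,d\rho=\int f\circ T_t\,\big(\langle\nabla V,v_t\rangle-\operatorname{div}v_t\big)\,d\rho .
$$
Further integration by parts gives
$$
\int\big(\langle\nabla V,v_t\rangle-\operatorname{div}v_t\big)^2d\rho=\int\Big(\langle\nabla^2V\,v_t,v_t\rangle+\operatorname{tr}\big((\nabla v_t)^2\big)\Big)d\rho\le2\kappa K^2 .
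$$
Apply the Cauchy–Schwarz inequality, integrate over $t$, and take half the supremum over $f$. ∎

Let $P(z,\cdot)$ be the law of the first component of $F(z,p)$ for $p\sim N(0,I)$.

**Lemma 14.** For an admissible tuning and $h$ below a data-independent threshold,
$$
\|F_\#\pi^*-\pi^*\|_{\rm tv}\lesssim\Delta\qquad\text{and}\qquad\|P(z,\cdot)-P(z+e,\cdot)\|_{\rm tv}\lesssim|e|/h\quad\text{for all }z,e.
$$

*Proof.* Call a map $T$ *regular* if $\|\nabla T\|\lesssim1$ and $\|\nabla^2T[e,\cdot]\|_{\rm HS}\lesssim|e|$ everywhere. A condition of this type is used for Hamiltonian Monte Carlo in [9]. The map $\nabla\Psi$ is regular by (5) and (8), since $\sum_iw_i\langle a_i,e\rangle^2\le|e|^2$. By the chain rule, a composition of boundedly many regular maps is regular. Hence all partial compositions in (7) and their inverses are regular, whatever the shifts.

By Lemma 11 we can couple inputs with laws $\pi$ and $\pi^*$ at mean distance $\lesssim\Delta$. Apply $F$ to the first and $F^*$ to the second, and let $Z_j$, $Z_j^*$ be the positions at the kicks. Admissibility gives $|b_j-b_j^*|\le\Delta+\kappa\,\mathbb E|Z_j-Z_j^*|$. By induction over $j$, we obtain $|b_j-b_j^*|\lesssim\Delta$.

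Now move the shifts from $b_j^*$ to $b_j$, one at a time. Each move has the form $T_t(x)=T''(T'(x)+te)$, where $T'$ and $T''$ are partial compositions and $|e|\lesssim\Delta$. The corresponding field is $v_t=\big((\nabla T'^{-1})\circ T'\big)e$. By regularity, Lemma 13 applies with $K\lesssim\Delta$. Thus $\|F_\#\pi^*-F^*_\#\pi^*\|_{\rm tv}\lesssim\Delta$, and Theorem 12 with Pinsker's inequality gives the first claim.

For the second claim, let $z_j$ denote the position at the $j$th kick. The first component of $F(z,p)$ is
$$
z'=z\cos h+p\sin h-\sum_jh\gamma_j\sin\big(h(1-\theta_j)\big)\big(\nabla\Psi(z_j)-b_j\big).
$$
The sum is $h^2$ times a regular map. By (10), $\|(\nabla_pz')^{-1}\|\le2/h$ for small $h$. For $T_t(p)=z'(z+te,p)$ we have
$$
v_t=(\nabla_pz')^{-1}(\nabla_zz')\,e,\qquad\nabla_pv_t=(\nabla_pz')^{-1}\,\nabla^2z'\big[(e,-v_t),(0,\cdot)\big].
$$
So $|v_t|\lesssim|e|/h$ and $\|\nabla_pv_t\|_{\rm HS}\lesssim|e|$. Apply Lemma 13 with $\rho=N(0,I)$. ∎

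### 4.6 Spectral gap of the restricted splitting Metropolis

**Theorem 15** (Data-independent convergence). Let Assumption 1 hold and let $k\ge D$ be an integer. There is $h_1>0$, depending only on $k,A,D$ and $(L_l)$, such that the following holds. For every $h\le h_1$, every data set and every admissible tuning, the kernel $M$ of Definition 4, which has $J=J(k)$ kicks, has these properties.

1. There is a set $S$ with
$$
\|\mu-\mu_S\|_{\rm tv}\le h^k\qquad\text{and}\qquad\operatorname{gap}(M_S)\ge h^5 .
$$
2. If the initial distribution $\rho$ satisfies $d\rho/d\mu\le K$, then
$$
\|\rho M^N-\mu\|_{\rm tv}\le\frac K2\big(e^{-Nh^5}+h^k\big)^{1/2}.
$$
3. For the stationary chain $(X_j)$ with kernel $M$ and any measurable $f$ with values in $[0,1]$,
$$
\mathbb E\Big|\frac1N\sum_{j=1}^Nf(X_j)-\int f\,d\mu\Big|^2\le\frac1{Nh^5}+h^k .
$$

*Proof.* Put $\zeta=\|\mu-\nu\|_{\rm tv}+\|F_\#\pi^*-\pi^*\|_{\rm tv}$. Lemmas 11 and 14 give $\zeta\lesssim\Delta$. As in [17], we combine the overlap of nearby proposals with a functional inequality for the target.

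Fix a set $B$ and put $f(z)=P(z,B)$. By Lemma 14, $f$ is $\ell$-Lipschitz for some $\ell$ independent of $B$ with $1\le\ell\lesssim1/h$. Let
$$
\omega=\int|\mathbf 1_B-f|\,d\nu=\int|\mathbf 1_B(z)-\mathbf 1_B(z')|\,\pi^*(dx),
$$
and let $g$ be $3f-1$ truncated to $[0,1]$. Then $|\mathbf 1_B-g|\le3|\mathbf 1_B-f|$. Moreover $|\nabla g|\le3\ell$, and $\nabla g$ vanishes almost everywhere outside $\{1/3<f<2/3\}$, a set of $\nu$-measure at most $3\omega$. By (A1),
$$
\nu(B)\nu(B^c)\le2\operatorname{Var}_\nu g+2\int(\mathbf 1_B-g)^2d\nu\le54\kappa\ell^2\omega+6\omega\le60\kappa\ell^2\omega .
$$

Next,
$$
\int\big(\pi^*(x)-\min\{\pi(x),\pi(F(x))\}\big)_+dx\le\|\pi^*-\pi\|_{\rm tv}+\|F_\#\pi^*-\pi\|_{\rm tv}\le2\zeta .
$$
So (9) gives $4Q(B,B^c)\ge\omega-2\zeta$. Put $a=1/(240\kappa\ell^2)$. Since $|\nu(B)\nu(B^c)-\mu(B)\mu(B^c)|\le\zeta$, we get
$$
Q(B,B^c)\ge a\,\mu(B)\mu(B^c)-\zeta .
$$
By (10), we may choose $h_1$ so that $a\ge h^{9/4}$ and $\zeta\le h^{k+11/4}\le ah^k/8$ for $h\le h_1$. Lemma 7 with $\varepsilon=h^k$ gives a set $S$ with $\operatorname{gap}(M_S)\ge h^{9/2}/512$. This is at least $h^5$ after decreasing $h_1$, which proves the first statement.

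The other statements follow from a weak Poincaré inequality, cf. [23]. Let $f$ have mean zero and oscillation at most $1$. The Dirichlet form of $M_S$, multiplied by $\mu(S)$, is at most that of $M$. Hence
$$
\|f\|_2^2\le\mu(S)\operatorname{Var}_{\mu_S}f+\mu(S^c)\le h^{-5}\langle(I-M)f,f\rangle_\mu+h^k .
$$
Since $0\preceq M\preceq I$, it follows that $\|Mf\|_2^2\le\|f\|_2^2-h^5(\|f\|_2^2-h^k)$. The operator $M$ does not increase oscillations, so iteration yields
$$
\|M^Nf\|_2^2\le\tfrac14(1-h^5)^N+h^k.\tag{14}
$$
For the second statement, apply (14) to $f=(d\rho/d\mu-1)/K$. For the third, use $\langle f,M^jf\rangle_\mu\le\|M^{\lfloor j/2\rfloor}f\|_2^2$ for centred $f$ and sum the covariances. ∎

The derivation of the last two statements uses only the first and positivity. They therefore also hold for the combined kernel on $\mathcal H$ from Section 2.2.

Taking $k\ge5/\eta$ and $h=\min\{h_1,\varepsilon^{1/k}\}$ gives the bound $c\,\varepsilon^\eta$ of the abstract. Likewise, take $h=\min\{h_1,(\varepsilon/K)^{2/k}\}$ with $\varepsilon\le1/2$. From an initial density bounded by $K$, the unrestricted chain is then within $\varepsilon$ of $\mu$ after
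$$
N=O\big((K/\varepsilon)^{10/k}\log(K/\varepsilon)\big)
$$
steps, uniformly over all data sets. This includes the data sets of Proposition 2. For those, the statistic $\sum_i(\xi-m)_i^3$ shows that $\|\mu-N(m,C_\Gamma)\|_{\rm tv}\to1$.

## 5 Outlook on adaptive tuning and nonlinear forward maps

Theorem 15 concerns the efficiency of the tuned algorithm. It does not bound the cost of finding the tuning or a warm start. Definition 6 only asks that certain averages be small, which suggests an adaptive version of the algorithm.

The proof gives no practical values for $J$ and $h_1$, and the set $S$ is not explicit. We do not know whether a state-dependent step size would give a data-independent gap without the restriction.

Finally, the bounds (5) rely on $\Phi$ being a sum of functions of linear functionals. Nonlinear forward maps, such as the elliptic problem in [24], would need a substitute for them.

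## Appendix

### A Log-concave measures

Let $\rho\propto e^{-V}$ on $\mathbb R^N$ with $\nabla^2V\succeq\kappa^{-1}I$. We use the following facts from [1], [3], [7].

- **(A1)** $\operatorname{Var}_\rho f\le\kappa\int|\nabla f|^2d\rho$. This also holds for a measure on a convex set, with the Hessian bound required only there.
- **(A2)** For $p\ge2$, $\|f-\int f\,d\rho\|_p\le\sqrt{\kappa p}\,\||\nabla f|\|_p$. If $f$ is $1$-Lipschitz, then $\rho(|f-\int f\,d\rho|>t)\le2e^{-t^2/(2\kappa)}$.
- **(A3)** For a probability measure $\rho'$ with smooth positive density,
$$
\frac{W_1(\rho',\rho)^2}{2\kappa}\le{\rm KL}(\rho'\|\rho)\le\frac\kappa2\int\Big|\nabla\log\frac{d\rho'}{d\rho}\Big|^2d\rho' .
$$
- **(A4)** If also $\nabla^2V\preceq\kappa I$, then the covariance of $\rho$ is at least $\kappa^{-1}I$ (the Cramér–Rao inequality).

The last fact needs only convexity of $V$, see [18, Section 5].

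- **(A5)** A nonzero linear functional $Y$ of a log-concave random vector is log-concave. If $\sigma$ is its standard deviation, then its density is at most $1/\sigma$, and $\|Y-\mathbb EY\|_p\le c_p\sigma$.

### B Proof of Proposition 3

We match iterated integrals, as in cubature on Wiener space [19]. Splittings adapted to perturbed integrable systems are studied in [20].

*Choice of the coefficients.* Let $\mathcal F_h$ be the span of the functions $\theta^l$, $0\le l\le q$, and $\cos(lh\theta)$, $\sin(lh\theta)$, $1\le l\le q$. It is the solution space of the linear differential equation with characteristic polynomial $\lambda^{q+1}\prod_{l=1}^q(\lambda^2+l^2h^2)$. As $h\to0$, the fundamental solutions converge uniformly on $[0,1]$ to $\theta^l/l!$, $0\le l\le3q$.

Put $\tau_l=l/(3q)$. For $h\le h_0$, with $h_0$ small enough, interpolation at these points is therefore uniquely solvable in $\mathcal F_h$. Its Lagrange basis $f_0,\dots,f_{3q}$ is bounded on $[0,1]$ uniformly in $h$, and $f=\sum_lf(\tau_l)f_l$ for all $f\in\mathcal F_h$.

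Consider the free associative algebra on letters $\mathbf e_0,\dots,\mathbf e_{3q}$, with words longer than $q$ set to zero. Solve $\Sigma'=\Sigma\sum_lf_l\mathbf e_l$ with $\Sigma(0)=1$. Then $\Sigma(1)$ lies in the free nilpotent Lie group of step $q$, within a compact subset independent of $h$.

We use the following form of the Chow–Rashevskii theorem [6, Chapter 19]. Every element of a compact subset of this group is a product of $J$ factors $\exp(\gamma\mathbf e_l)$ with $|\gamma|\le\bar\gamma$, where $J$ and $\bar\gamma$ depend only on the subset. Write
$$
\Sigma(1)=\exp(\gamma_1\mathbf e_{l_1})\cdots\exp(\gamma_J\mathbf e_{l_J}),\qquad\theta_j=\tau_{l_j}.
$$

Let $\Xi(\theta)$ be a finite linear combination of linear operators with coefficients in $\mathcal F_h$. Suppose that every product of $q+1$ of its values vanishes. Since $\Xi(\theta)=\sum_lf_l(\theta)\Xi(\tau_l)$, we may substitute $\Xi(\tau_l)$ for $\mathbf e_l$. The solution of $\Pi'=\Pi\,\Xi$, $\Pi(0)=I$, then satisfies
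$$
\Pi(1)=\exp(\gamma_1\Xi(\theta_1))\cdots\exp(\gamma_J\Xi(\theta_J)).\tag{15}
$$

*Comparison with the Hamiltonian flow.* Define the vector fields
$$
Y_\alpha(z,p)=O_{-\alpha}\big(0,-\nabla V(z\cos\alpha+p\sin\alpha)\big).
$$
The Hamiltonian flow of $H$ at time $s$ is $O_s\circ\phi_1$, where $\phi_\theta$ is the flow of the time-dependent field $sY_{s\theta}$. The map $O_{-\alpha}\circ K_{\gamma,0}\circ O_\alpha$ is the time-$\gamma$ flow of $Y_\alpha$. Hence $O_{-s}\circ F_s$ applies, in the order $j=1,\dots,J$, the time-$\gamma_j$ flows of $sY_{s\theta_j}$.

Put $\Xi(\theta)f=\langle sY_{s\theta},\nabla f\rangle$. The operators $\Pi(\theta)f=f\circ\phi_\theta$ solve $\Pi'=\Pi\,\Xi$. On each of the two spaces of Taylor expansions below, the left side of (15) is thus composition with $\phi_1$. The right side is composition with $O_{-s}\circ F_s$.

For the first statement, work with expansions in $s$ modulo $s^q$, with smooth functions of $x$ as coefficients. There $\Xi(\theta)$ is a polynomial in $\theta$ of degree less than $q$, and it raises the order in $s$. So (15) applies, and $F_s(x)$ agrees with the Hamiltonian flow up to $O(s^q)$.

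For the second statement, set $s=h$ and work with expansions at $x=0$ modulo terms of degree at least $q$. Since $Y_\alpha(x)=O(|x|^2)$, all flows fix the origin and $\Xi(\theta)$ raises the degree. The homogeneous part of degree $l$ of $Y_\alpha$ is a trigonometric polynomial in $\alpha$ of degree at most $l+1$, and only $l\le q-1$ contributes. So $\Xi$ has coefficients in $\mathcal F_h$, and (15) shows that $F_h(x)$ agrees with the Hamiltonian flow up to $O(|x|^q)$.

The Hamiltonian flow conserves $H$, so both statements follow. ∎
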